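# AN ADAPTIVE VARIABLE METRIC ALGORITHM CAN ORBIT FOREVER ON A LIPSCHITZ CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev proposed a variable metric algorithm that corrects its matrix by a gradient step and needs one subgradient per iteration. He proved its convergence for smooth convex functions. We show that smoothness cannot be dropped. For every nonincreasing, nonsummable sequence of steps with consecutive ratios bounded away from zero, there is a Lipschitz convex function on $R^4$ on which, for a suitable choice of subgradients, the error of every iterate exceeds a positive constant. For a constant step $\rho\le1$ the function can be smooth, with a gradient Lipschitz constant of order $\rho^{-2}$. A new upper estimate shows that this order is exact.

## 1. INTRODUCTION

In the adaptive algorithms of Uryas'ev [1] (see also [2]), the matrix that multiplies the subgradient is itself adjusted by a subgradient method. For nonsmooth functions, convergence is proved in [1] for versions with an inner loop, during which the main point does not move. The cheapest version has no inner loop. For it, Theorem 1 of [1] gives an error of order $(1+L_2)N^{-1/2}$ after $N$ iterations, where $L_2$ is the Lipschitz constant of the gradient. The ordinary subgradient method has the rate $N^{-1/2}$ with no smoothness at all. It is therefore natural to ask whether $L_2$ can be removed from this theorem.

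Such updates are now called hypergradient descent [3, 4]. Gao, Chu, Ye and Udell [5, 6] analysed matrix versions for smooth functions by online learning, and [6] explains the instability of the unsafeguarded method as a temporary warm-up phase. The closest negative result known to us is in [7]. It concerns a stochastic method that uses the same sample for the step and for the matrix update. Failures on nonsmooth convex functions are also known for other matrix methods [8, 9]. We know of no earlier example for the algorithm considered here.

We show that the factor $L_2$ can be replaced by $\sqrt{L_2}$ (Theorem 1), and by no function of smaller order (Theorem 2). Without smoothness, the algorithm can fail for every nonincreasing, nonsummable step sequence with ratios bounded away from zero (Theorems 3 and 4). This includes the sequences $(s+1)^{-\gamma}$, $0\le\gamma\le1$. All examples are four-dimensional, start from the unit matrix, and depend on the step sequence. In the nonsmooth examples we choose the subgradients.

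We first construct a trajectory and then fit a function to it. This uses the convex interpolation of [10] and its smooth form from [11]. The use of cycles, in particular regular polygons, as counterexamples follows [12, 13]. The new points are that the adaptive matrix can act as a momentum without friction, that the algorithm can be led into this state from the unit matrix, and that the state can be maintained while the steps decrease.

## 2. ESSENCE OF THE CONSTRUCTION

Let $f:R^n\to R$ be convex and attain its minimum $f^*$. Algorithm (6) of [1] is

$$x^{s+1}=x^s-\rho_sH^s\xi^s,\qquad H^{s+1}=H^s+\rho_s\,g^{s+1}\xi^{sT},\tag{1}$$

where $H^0=I$, $g^s\in\partial f(x^s)$ and $\xi^s=g^s/\|g^s\|$ (with $\xi^s=0$ if $g^s=0$).

If $f$ has Lipschitz constant $L_1$, $x^*$ is a minimum point, and the matrix is kept equal to $I$, then for any choice of subgradients [14, Theorem 3.2.2]

$$\min_{s<N}f(x^s)-f^*\le L_1\,\frac{\|x^0-x^*\|^2+\sum_{s<N}\rho_s^2}{2\sum_{s<N}\rho_s}.\tag{2}$$

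In our examples the steps satisfy, for some $\chi\in(0,1]$,

$$0<\rho_0\le1,\qquad \chi\rho_s\le\rho_{s+1}\le\rho_s,\qquad \sum_s\rho_s=\infty.\tag{3}$$

A *formal run* is a sequence $(x^s,g^s,H^s)$ with $g^s\ne0$ that satisfies (1). Its initial matrix is arbitrary, and no function is given. If numbers $f_s$, called *values*, are attached to it, we put

$$\Delta(i,j)=f_i-f_j-\langle g^j,x^i-x^j\rangle .$$

The aim is to make all $\Delta(i,j)$ nonnegative.

**Scaling.** Let $(x^s,g^s,H^s)$ be a run on $f$ with steps $\rho_s$. For $\beta>0$, the sequence

$$\bigl(\beta x^s/2,\ g^s/(2\beta),\ H^s/2\bigr)\tag{4}$$

is a run on $f(2x/\beta)/4$ with steps $\beta\rho_s$. The products $L_2\rho_s^2$ do not change. We may therefore work with $H^0=2I$, with $\rho_0$ below a small constant, and with $L_1$ below a large constant. A large constant $\beta$ then gives $H^0=I$, $L_1\le1$ and any prescribed sequence (3).

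**The basic orbit.** Write $y=(z,w)\in R^2\times R$ and $e=(0,0,1)$. For $p,q\in R^2$ and $b\in R$ let

$$M(p,q,b)=\begin{pmatrix}0&p\\ q^T&b\end{pmatrix}.$$

Runs in $R^3$ are denoted by $(y^s,u^s,B_s)$.

**LEMMA 1** *Let $0<\rho\le1$ and $\theta=2\arcsin(\rho/2)$. Put $\nu_k=(\cos k\theta,\sin k\theta)$ and $p_k=(\nu_k-\nu_{k+1})/\rho$. Then*

$$\begin{aligned}y^{2k}&=(\nu_k,\,1+\rho^2/4),& u^{2k}&=e,& B_{2k}&=M(p_k,p_k,\rho/2),\\ y^{2k+1}&=(\nu_{k+1},\,1-\rho^2/4),& u^{2k+1}&=(\nu_{k+1},0),& B_{2k+1}&=M(p_{k+1},p_k,\rho/2)\end{aligned}$$

*is a run with constant step $\rho$ on the norm $\max\{\|z\|,|w|\}$. With the values of this norm, $\Delta(i,j)\ge\rho^2\|u^i-u^j\|^2/8$.*

**PROOF** Since $2-2\cos\theta=\rho^2$, we have

$$\|p_k\|=1,\qquad p_{k+1}=p_k+\rho\nu_{k+1},\qquad\langle p_k,\nu_{k+1}\rangle=-\rho/2 .$$

These identities give (1). Each $u^s$ is the gradient of the norm at $y^s$. If $i,j$ are both even, then $\Delta(i,j)=0$ and $u^i=u^j$. If both are odd, then $\Delta(i,j)=\|u^i-u^j\|^2/2$. Otherwise $\Delta(i,j)\ge\rho^2/4$ and $\|u^i-u^j\|^2=2$. □

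The relations $\nu_{k+1}=\nu_k-\rho p_k$ and $p_{k+1}=p_k+\rho\nu_{k+1}$ are the leapfrog scheme for a particle in a central force field. The last column of the matrix stores the momentum. The difficulty is that $B_0$ is indefinite and far from the unit matrix. We shall use a fourth coordinate to reach it.

## 3. AN ESTIMATE FOR SMOOTH FUNCTIONS

**THEOREM 1** *Let $f$ be convex and attain its minimum. Let $f$ and $\nabla f$ have Lipschitz constants $L_1$ and $L_2$. For positive steps put $\sigma=\sum_{s<N}\rho_s^2$ and $E=f(x^0)-f^*+L_1^2\sigma/2$. Then algorithm (1) satisfies*

$$\sum_{s<N}\rho_s\|g^s\|\le E+\sqrt{L_2\sigma\,(n+2E)}.\tag{5}$$

*In particular, for $\rho_s=N^{-1/2}$,*

$$\min_{s<N}\|g^s\|\le\varepsilon_N:=\Bigl(E+\sqrt{L_2(n+2E)}\Bigr)N^{-1/2}.$$

*If, in addition, $\|\nabla f\|\ge\delta_K>\varepsilon_N$ outside a compact set $K$, then $\min_{s<N}f(x^s)-f^*\le\varepsilon_N\operatorname{diam}K$.*

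The corresponding inequality (15) of [1] contains $L_2\sigma$ in place of $\sqrt{L_2\sigma}$.

**PROOF** We follow the trace calculation of [1], but retain the term $\Delta(s,s+1)$, taken with $f_s=f(x^s)$. In the Frobenius norm,

$$\|H^{s+1}\|_F^2\le\|H^s\|_F^2+2\langle g^{s+1},x^s-x^{s+1}\rangle+\rho_s^2L_1^2 .$$

Summation gives

$$\|H^N\|_F^2+2\sum_{s<N}\Delta(s,s+1)\le n+2E .$$

By [14, Theorem 2.1.5], $2L_2\Delta(s,s+1)\ge\|g^{s+1}-g^s\|^2$. Hence

$$\sum_{s<N}\|g^{s+1}-g^s\|^2\le L_2(n+2E).$$

Also $\|H^N\|_F^2\ge2\operatorname{Tr}H^N-n$, so

$$E\ge\operatorname{Tr}H^N-n=\sum_{s<N}\rho_s\langle g^{s+1},\xi^s\rangle\ge\sum_{s<N}\rho_s\bigl(\|g^s\|-\|g^{s+1}-g^s\|\bigr).$$

The Cauchy–Schwarz inequality yields (5). If $\|g^s\|<\delta_K$, then $x^s$ and all minimum points lie in $K$, and the last statement follows from convexity. □

## 4. NONCONVERGENCE WITH A CONSTANT STEP

**THEOREM 2** *There is an absolute constant $C$ such that for every $\rho\in(0,1]$ there are a differentiable convex function $f:R^4\to R$ and a point $x^0$ with the following properties:*

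*1) $L_1\le1$, $L_2\le C\rho^{-2}$, and $\|\nabla f(x)\|\ge1/C$ for $\|x\|>C$;*

*2) algorithm (1) with $\rho_s=\rho$ satisfies $\|x^s\|\le C$ and $f(x^s)-f^*\ge1/C$ for all $s\ge0$.*

Take $\rho=N^{-1/2}$ and let $K$ be the ball of radius $C$. Then $L_2\le CN$, the other constants in Theorem 1 are bounded, and neither the error nor the gradient norm becomes small. Thus $\sqrt{L_2}$ cannot be replaced there by any $o(\sqrt{L_2})$. With the step rule $\rho=N^{-1/2}$ of [1], the horizon $N$ needed to guarantee a fixed small error has exact order $L_2$ as $L_2\to\infty$. By (2), it does not depend on $L_2$ when the matrix is frozen.

**PROOF** We prove two lemmas for general steps (3), since they are needed again in Section 5. Split $R^4=R\times R^3$ and write

$$x^s=(v_s,y^s),\qquad g^s=(a_s,u^s),\qquad H^s=\begin{pmatrix}h_s&r_s^T\\ c_s&B_s\end{pmatrix}.$$

With $t_s=\rho_s/\|g^s\|$, the matrix update becomes

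$$\begin{aligned}h_{s+1}&=h_s+t_sa_{s+1}a_s,& r_{s+1}&=r_s+t_sa_{s+1}u^s,\\ c_{s+1}&=c_s+t_sa_su^{s+1},& B_{s+1}&=B_s+t_su^{s+1}u^{sT}.\end{aligned}\tag{6}$$

The displacement $d^s=x^s-x^{s+1}$ is

$$d^s=(d_v^s,d_y^s)=t_s\bigl(h_sa_s+\langle r_s,u^s\rangle,\ a_sc_s+B_su^s\bigr).\tag{7}$$

**LEMMA 2** *Let (3) hold with $\rho_0\le1/144$. Let $p\in R^2$ be a unit vector, $b\in[0,1/2]$, $\bar u\in\{0,e\}$ and $\Lambda\ge10^4$. There is a finite formal run with $H^0=2I$, whose indices $0,\dots,S-1$ are divided into consecutive blocks, such that:*

*a) $a_s$ is constant on each block and drops by at least $1/18$ from one block to the next. Also $\|u^s\|\le17$ and $\|g^s\|\le2\Lambda$.*

*b) The last block is $\{S-1\}$, with $g^{S-1}=(1/18,\bar u)$, $r_{S-1}=0$ and $B_{S-1}=M(p,p,b)$. On the preceding block $u^s=0$, and the sum of $d_v^s$ over that block is at least $\Lambda$.*

*c) With an absolute constant $C_0$,*

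$$d_v^s\ge\rho_s,\qquad\|d_y^s\|\le C_0d_v^s/\Lambda,\qquad\sum_{s<S}\|d^s\|\le C_0\Lambda .$$

*d) Each block has values for which, within the block, $\Delta(i,j)=0$ if $g^i=g^j$, and $\Delta(i,j)\ge\rho_S^2$ otherwise.*

**PROOF** The first block is $\{0\}$, with $g^0=2\Lambda(\sqrt{1-\|\zeta\|^2},\zeta)$. The vector $\zeta\in R^3$, $\|\zeta\|\le8/\Lambda$, will be chosen last. The second block has $g^s=(\Lambda,0)$, and the sum of its steps, without the last one, lies in $[1,2]$. On this block $r_s=\rho_0\Lambda\zeta$, $c_s=0$ and $B_s=2I$. All $a_s$ will be positive, so $h_s$ increases, and $h_s\ge\Lambda$ after this block.

Eighteen more blocks follow, with $a_s=1,\frac{17}{18},\dots,\frac1{18}$. The seventeenth has $u^s=0$ and a sum of steps in $[1,2]$. The eighteenth is $\{S-1\}$, with $u^{S-1}=\bar u$.

The first sixteen form four groups of four. Each group subtracts a matrix $m\,ll^T$ from $B$, where $\|l\|=1$. The pairs $(l,m)$ are, in order,

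$$\bigl((p,-1)/\sqrt2,\ 2\bigr),\quad\bigl((p^\perp,0),\ 2\bigr),\quad\bigl((p,0),\ 1\bigr),\quad(e,\ 1-b),$$

where $\perp$ denotes rotation through $\pi/2$. These subtractions turn $2I$ into $M(p,p,b)$. Just after each of them, $\langle l,Bl\rangle\ge0$.

*One group.* Its blocks are $\{i-3\}$, $\{i-2\}$, $\{i-1\}$ and $\{i,\dots,j\}$. Choose $j$ so that $T=\sum_{s=i}^{j-1}\rho_s\in[1/8,1/4]$. Let $a$ be the value of $a_s$ on the long block. Choose $\mu>0$ such that

$$T\mu^2/G=m,\qquad G=\sqrt{a^2+\mu^2}.$$

Since $m/T\in[2,16]$ and $\mu-1\le\mu^2/G\le\mu$, we have $2\le\mu\le17$. Define $A_j=0$ and $A_s=\rho_s-A_{s+1}$ for $i\le s<j$. Monotonicity of the steps gives $0\le A_s\le\rho_s$. Put

$$u^{i-3}=u^{i-1}=0,\qquad u^{i-2}=\frac{aA_i/G-\rho_{i-1}}{\rho_{i-3}}\,\mu l,\qquad u^s=(-1)^{s-i}\mu l\quad(i\le s\le j).$$

All these vectors have norm at most $\mu$. Starting from $c_{i-3}=0$, formulas (6) give, for $i\le s\le j$,

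$$c_s=(-1)^{s-i}\frac{\mu a}{G}A_s\,l,\qquad B_s=B_j+\frac{\mu^2}{G}\Bigl(\sum_{k=s}^{j-1}\rho_k\Bigr)ll^T .$$

Since $u^{j+1}=0$, we have $c_{j+1}=c_j=0$. The matrix $B$ changes only inside the long block, and its total change is $-m\,ll^T$.

*Choice of $\zeta$.* In each group, step $i-2$ changes $r$ by less than $\rho_0$ in norm. So do steps $i,\dots,j$ together, because they form an alternating sum with nonincreasing terms. The total change in the four groups is therefore less than $8\rho_0$, and it does not depend on $\zeta$. Choose $\zeta$ to cancel it. Then $r_{S-1}=0$, and $\|r_s\|\le16\rho_0<1$ throughout.

*Displacements.* We have $d^0=\rho_0g^0/\Lambda$, and $d^s=\rho_s(h_s,0)$ on the second block. Afterwards $h_s\ge\Lambda$ and $a_s/\|g^s\|\ge1/324$, while $c_s$ and $B_s$ are bounded by an absolute constant. By (7), $d_v^s\ge\rho_s(\Lambda/324-1)$ and $\|d_y^s\|=O(\rho_s)$. When $u^s=0$, we have $d_v^s=\rho_sh_s$. Finally, $\sum_{s<S}\rho_s=O(1)$ and $h_s=O(\Lambda)$. This proves a), b) and c).

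*Values.* On a block with constant $g^s$, use the values of a linear function with this gradient. On the long block of a group, (7) gives

$$W_s:=(-1)^{s-i}\langle l,d_y^s\rangle=\frac{\mu\rho_s}{G^2}\Bigl(G\langle l,B_jl\rangle+\mu^2\sum_{k=s}^{j-1}\rho_k+a^2A_s\Bigr).$$

The expression in parentheses is nonincreasing in $s$, because $A_{s+1}-A_s\le\rho_s$ and $a\le\mu$. Hence

$$W_i\ge\dots\ge W_{j-1}\ge\mu^3\rho_{j-1}^2/G^2\ge\rho_S^2 .$$

Let $\bar y=(y^{j-1}+y^j)/2$ and $Z_s=(-1)^{s-i}\langle l,y^s-\bar y\rangle$. Then $Z_{j-1}=Z_j=W_{j-1}/2$ and $Z_s-Z_{s+2}=W_s-W_{s+1}\ge0$. So $Z_s\ge\rho_S^2/2$ on the whole block.

Consequently the convex function $av+\mu|\langle l,y-\bar y\rangle|$ has gradient $g^s$ at $x^s$. Its values give $\Delta(s,s')=0$ for equal gradients and $\Delta(s,s')=2\mu Z_s$ for different ones. This proves d). □

We now attach an orbit to this initial segment. Put $\rho'=\rho_{S-1}/\|g^{S-1}\|$. Call a formal run $(y^s,u^s,B_s)_{s\ge S}$ in $R^3$, with steps $\rho_s$ and values $f_s$, *admissible with constant $C_1\ge17$* if

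$$B_S=M(p,p,b)+\rho'u^S\bar u^T\tag{8}$$

and, for all $s,i,j\ge S$,

$$\begin{gathered}\|y^s\|\le2,\qquad\|u^s\|\le C_1,\qquad\langle u^s,y^s\rangle\ge1/C_1,\\ \langle\bar u,y^s-y^S\rangle\le0,\qquad|f_s-f_S|\le\rho_S^2,\qquad\Delta(i,j)\ge0 .\end{gathered}\tag{9}$$

**LEMMA 3** *In Lemma 2 let $\Lambda=\max\{10^4,144C_0C_1\}$. Put $F=1/(2C_1)$ and suppose $\rho_0^2\le F/2$. An admissible run can be joined to the initial segment to give a formal run in $R^4$, with values, such that for all $s,i,j$*

$$\Delta(i,j)\ge0,\qquad F/2\le f_s\le\langle g^s,x^s\rangle,\qquad\|g^s\|\le2\Lambda,\qquad\|x^s\|\le C_2,$$

*where $C_2$ depends only on $C_1$. The numbers $\Delta(i,j)$ with $i,j\ge S$ are unchanged. If $\min\{i,j\}<S$ and $g^i\ne g^j$, then $\Delta(i,j)\ge\rho_S^2$.*

**PROOF** Translate the initial segment so that $x^S=(630,y^S)$. For $s\ge S$ put $g^s=(0,u^s)$. By (6)–(8), for these $s$ we have $r_s=0$ and $v_s=630$, and $(y^s,u^s,B_s)$ is the given run. The bounds on $x^s$ and $g^s$ follow from Lemma 2.

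Regard $\{S,S+1,\dots\}$ as one more block. Add a constant to the values on each block so that $f_S=F$ and so that

$$f_s-f_{s+1}=\langle\hat g^s,d^s\rangle\tag{10}$$

holds with $\hat g^s=(g^s+g^{s+1})/2$ whenever $s$ ends a block. Inside a block, (10) holds for some $\hat g^s$ on the segment $[g^s,g^{s+1}]$, because $\Delta(s,s+1)\ge0$ and $\Delta(s+1,s)\ge0$.

By Lemma 2c and the choice of $\Lambda$,

$$\langle(a,u),d^s\rangle\ge d_v^s/72\qquad\text{if }s<S,\ a\ge1/36,\ \|u\|\le2C_1.\tag{11}$$

Let $i$ and $j$ belong to different blocks. There are three cases.

If $i<j$ and $j_0$ is the first index in the block of $j$, then (10) and (11) give

$$\Delta(i,j)=\Delta(j_0,j)+\sum_{s=i}^{j_0-1}\langle\hat g^s-g^j,d^s\rangle\ge\rho_S/72 .$$

If $j<i\le S$ and $j_1$ is the last index in the block of $j$, then

$$\Delta(i,j)=\Delta(j_1,j)+\sum_{s=j_1}^{i-1}\langle g^j-\hat g^s,d^s\rangle\ge\frac1{72}\sum_{s=j_1}^{i-1}d_v^s\ge\rho_S/72 .$$

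If $j<S<i$, then

$$\Delta(i,j)=\Delta(S,j)+f_i-f_S-\langle u^j,y^i-y^S\rangle.\tag{12}$$

For $j$ in the last two blocks of the initial segment, $u^j\in\{0,\bar u\}$, and (12) is at least $\rho_S/72-\rho_S^2$. For earlier $j$, Lemma 2b gives $\Delta(S,j)\ge\Lambda/72$, and (12) is at least $\Lambda/72-69>1$. Since $\rho_S\le1/144$, in every case $\Delta(i,j)\ge\rho_S^2$.

For $s\ge S$, (9) gives $F/2\le f_s\le2F\le\langle g^s,x^s\rangle$. For $s<S$, (10) and (11) give $f_s>F$. The inequality $\Delta(S,s)\ge0$ gives

$$f_s-\langle g^s,x^s\rangle\le F-\langle g^s,x^S\rangle\le F-35+34<0 .\qquad\square$$

We finish the proof of the theorem. By (4) we may take $H^0=2I$ and $\rho\le1/144$. The run of Lemma 1, with indices shifted by $S$, is admissible for $p=p_0$, $b=\rho/2$, $\bar u=0$ and $C_1=17$. Put $L=8\Lambda^2/\rho^2$. Lemmas 1 and 3 give

$$\Delta(i,j)\ge\frac{\|g^i-g^j\|^2}{2L},\qquad\frac{\|g^j\|^2}{2L}\le\frac{\rho^2}4\le\frac F8.\tag{13}$$

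Define

$$\varphi_j(x)=f_j+\langle g^j,x-x^j\rangle,\qquad\eta=\frac{F}{4(C_2+1)},\tag{14}$$

and

$$\Phi(x)=\max\Bigl\{\eta\|x\|,\ \sup_j\Bigl(\varphi_j(x)+\frac{\|g^j\|^2}{2L}\Bigr)\Bigr\},\qquad f(x)=\min_{x'}\Bigl(\Phi(x')+\frac L2\|x-x'\|^2\Bigr).$$

As a Moreau envelope, $f$ is convex and has an $L$-Lipschitz gradient. Like $\Phi$, it has Lipschitz constant $2\Lambda$.

At the point $\tilde x^i=x^i-g^i/L$, the $j$th term of the supremum equals

$$f_i-\frac{\|g^i\|^2}{2L}-\Delta(i,j)+\frac{\|g^i-g^j\|^2}{2L}.$$

By (13) it is largest for $j=i$, and then it is at least $F/4\ge\eta\|\tilde x^i\|$. Thus $g^i\in\partial\Phi(\tilde x^i)$, so the minimum defining $f(x^i)$ is attained at $\tilde x^i$. Hence $f(x^i)=f_i$ and $\nabla f(x^i)=g^i$. The formal run is therefore the run of the algorithm on $f$.

Since $\varphi_j(0)\le0$, we have $f^*\le f(0)\le F/8$, whereas $f(x^s)\ge F/2$. Finally, $f(x)\ge\eta\|x\|-\eta^2/(2L)$. It follows that $\|\nabla f(x)\|\ge(f(x)-f(0))/\|x\|\ge\eta/2$ outside a ball whose radius is an absolute constant. The scaling (4) completes the proof. □

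## 5. NONCONVERGENCE WITH DECREASING STEPS

**THEOREM 3** *For every $\chi\in(0,1]$ there is a constant $C$ with the following property. For every sequence (3) there are a convex function $f:R^4\to R$ with*

$$L_1\le1,\qquad f(0)=0,\qquad f(x)\ge\|x\|/C,$$

*a point $x^0$, and subgradients $g^s\in\partial f(x^s)$, such that algorithm (1) satisfies $\|x^s\|\le C$ and $f(x^s)\ge1/C$ for all $s\ge0$.*

If $\rho_s\to0$, then by (2) the same steps with a frozen matrix drive the best value of this function to zero.

**PROOF** By (4) we may assume that $H^0=2I$ and that $\rho_0$ is below a small constant depending on $\chi$. We construct an admissible run with $b=0$ and $\bar u=e$. In this case $\rho_S/2\le\rho'\le\rho_S/\chi$.

The orbit of Lemma 1 needs the entry $b=\rho/2$, which is tied to a constant step. We replace its cylinder by the cone

$$\Omega=\{(z,w):\ w\le1,\ \|z\|\le1-\tau(1-w)\},\qquad\tau=1/\sqrt3 .$$

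This set contains the ball of radius $1/3$ about the origin and lies in the ball of radius $2$. All points $y^s$ will lie on its boundary, with $y^S$ in the plane $w=1$. Each $u^s$ will be an outer normal at $y^s$, and all values will be equal. Then (9) holds, provided that $\|u^s\|$ is bounded above and below by positive constants depending only on $\chi$.

*The polygon.* Suppose we are given small numbers $T_k>0$, radii $R_k$ close to $1$, and numbers $X_k$, with $R_0=1$ and $X_0=0$. Let $\nu_0$ be a unit vector. Obtain $\nu_{k+1}$ by rotating $\nu_k$ through the acute angle $\theta_k$ defined by

$$R_kR_{k+1}\sin\theta_k=T_k .$$

Put $z_k=R_k\nu_k$, $p_k=(z_k-z_{k+1})/T_k$ and $p_{-1}=-\nu_0^\perp$. Both $p_{k-1}$ and $p_k$ have the component $-1/R_k$ along $\nu_k^\perp$. Hence $p_k=p_{k-1}+\kappa_k\nu_k$, where

$$\kappa_k=\frac{R_k-R_{k-1}\cos\theta_{k-1}}{T_{k-1}}+\frac{R_k-R_{k+1}\cos\theta_k}{T_k}.\tag{15}$$

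For $k=0$ the first term is omitted. Next put $Q_0=1$ and

$$Q_{k+1}=\frac{Q_k-X_{k+1}\sin\theta_k}{\cos\theta_k},\qquad\lambda_k=X_k+Q_{k+1}\sin\theta_k-X_{k+1}\cos\theta_k.\tag{16}$$

The vectors $q_{k-1}=-X_k\nu_k-Q_k\nu_k^\perp$ then satisfy $q_k=q_{k-1}+\lambda_k\nu_k$ and $q_{-1}=p_{-1}$.

*The iterations.* Vertex $k$ is visited at iteration $s(k)$, where $s(0)=S$. There are two kinds of vertices.

- A *rim vertex* has $R_k=1$, $X_k=0$ and $s(k)=s(k-1)+2$. For it we put $\tau_k=0$ and $\alpha_k=0$. Vertex $0$ is a rim vertex.
- A *side vertex* has $s(k)=s(k-1)+3$. For it we put $\tau_k=\tau$ and $\alpha_k=\rho_{s(k)-2}$.

Let $\beta_k=\rho_{s(k)-1}$, except that $\beta_0=\rho'$. Let $\delta_k=\rho_{s(k)}$ and $\omega_k=(1+\tau_k^2)^{-1/2}$. At a side vertex $\omega_k\tau_k=1/2$. We take

$$T_k=\alpha_{k+1}+\beta_{k+1}-\omega_k\tau_k\delta_k,$$

and at each side vertex we require

$$3(1-R_k)=\beta_k(\kappa_k+\lambda_k),\qquad\delta_k(3X_k+\lambda_k)=2\beta_k(\kappa_k+\lambda_k).\tag{17}$$

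Assume for the moment that all $\kappa_k$ and $\lambda_k$ are positive. Define

$$u^{s(k)}=\frac{\kappa_k}{\beta_k}(\nu_k,-\tau_k),\qquad u^{s(k)+1}=\frac{\lambda_k}{\omega_k\delta_k}\,e,$$

and, for a side vertex, $u^{s(k)-1}=\tau(\kappa_k+\lambda_k)e/\alpha_k$. Start from $y^S=(\nu_0,1)$ and $B_S=M(p_0,q_{-1},0)$. This matrix satisfies (8) with $p=p_{-1}$. We have

$$M(p,q,b)\,e=(p,b),\qquad M(p,q,b)\,(\nu,-\tau_k)=(-\tau_kp,\ \langle q,\nu\rangle-\tau_kb).$$

Substitution in (1) gives the following states by induction (the first row is for $k\ge1$).

| $s$ | $z$ | $w$ | $B_s$ |
|---|---|---|---|
| $s(k)-1$ | $z_k+\beta_kp_{k-1}$ | $1$ | $M(p_{k-1},q_{k-1},\tau_k(\kappa_k+\lambda_k))$ |
| $s(k)$ | $z_k$ | $1-\beta_k\tau_k(\kappa_k+\lambda_k)$ | $M(p_k,q_{k-1},\tau_k\lambda_k)$ |
| $s(k)+1$ | $z_k+\omega_k\tau_k\delta_kp_k$ | $1$ | $M(p_k,q_k,0)$ |

Step $s(k)$ raises $w$ by $\delta_k\omega_k(X_k+\tau_k^2\lambda_k)$. This is zero at a rim vertex. At a side vertex it restores $w=1$, by the second equation in (17).

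The first equation in (17) places a side vertex on the lateral surface of $\Omega$. So $u^{s(k)}$ is an outer normal at vertices of both kinds. At the remaining points $w=1$, and $e$ is an outer normal provided that $\|z\|\le1$. The $z$-coordinates of those between vertices $k$ and $k+1$ lie on the segment from $z_k+\omega_k\tau_k\delta_kp_k$ to $z_{k+1}$. It is therefore enough to have

$$\|z_k+\delta_kp_k/2\|\le1\quad\text{at each side vertex}.\tag{18}$$

*Two moves.* We continue the construction from a rim vertex $k$ in one of two ways.

A *plain move* adds one rim vertex. Then $T_k=\rho_{s(k)+1}$, $\lambda_k=Q_k\tan\theta_k$ and $Q_{k+1}=Q_k/\cos\theta_k$. If $0<Q_k\le2$, this increases $Q$ by at most $2\rho_{s(k)}^2$. When $\sum\rho_s^2=\infty$, plain moves alone would make $Q$, and with it the subgradients, unbounded.

A *braking move* adds two side vertices and then a rim vertex.

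**LEMMA 4** *There is an absolute constant $\varepsilon\in(0,1/2)$ with the following property. Let $k$ be a rim vertex and $\rho=\rho_{s(k)}$. Suppose that*

$$\rho\le\varepsilon,\qquad|Q_k-1|\le\varepsilon,\qquad\rho_{s(k)+7}\ge(1-\varepsilon)\rho .$$

*Then there is a braking move satisfying (17) and (18), for which $Q_k-\rho^2\le Q_{k+3}\le Q_k$. The numbers $\kappa/\rho$ and $(1-R)/\rho^2$ at its side vertices, and $\lambda_k/\rho$, $\lambda_{k+1}/\rho$, $\lambda_{k+2}/\rho$, lie between two positive absolute constants.*

**PROOF** Number the vertices of the move $0,1,2,3$. Write $R_i=1-\rho^2D_i$, and let a hat denote division by $\rho$. The unknowns are $D_1,D_2,\hat X_1,\hat X_2$. The parameters are $\rho$, the initial value $Q_0$, and the seven ratios $\rho_{s(k)+j}/\rho$, $1\le j\le7$.

The quantities $\rho^{-1}\sin\theta_i$ and $\rho^{-2}(1-\cos\theta_i)$ extend smoothly to $\rho=0$, with values $\hat T_i$ and $\hat T_i^2/2$. Hence $\hat\kappa_1$, $\hat\kappa_2$, $\hat\lambda_0$, $\hat\lambda_1$, $\hat\lambda_2$ and $(Q_3-Q_0)/\rho^2$ extend smoothly. So do the equations (17) divided by $\rho^2$.

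Take $\rho=0$, $Q_0=1$ and all ratios equal to $1$. Then $(\hat T_0,\hat T_1,\hat T_2)=(2,\frac32,\frac12)$, and (15)–(17) become

$$\hat\kappa_1=\tfrac74-\tfrac76D_1+\tfrac23D_2,\qquad\hat\kappa_2=1+\tfrac23D_1-\tfrac83D_2,$$

$$\hat\lambda_0=2-\hat X_1,\qquad\hat\lambda_1=\tfrac32+\hat X_1-\hat X_2,\qquad\hat\lambda_2=\tfrac12+\hat X_2,$$

$$3D_i=\hat\kappa_i+\hat\lambda_i,\qquad3\hat X_i=2\hat\kappa_i+\hat\lambda_i\qquad(i=1,2).$$

The last two lines express the unknowns through $\hat\kappa_1$ and $\hat\kappa_2$. The first line then reads

$$256\hat\kappa_1-148\hat\kappa_2=171,\qquad-16\hat\kappa_1+112\hat\kappa_2=27 .$$

So the linear system for the four unknowns is nonsingular, and

$$(D_1,D_2,\hat X_1,\hat X_2)=\tfrac1{2192}(2254,\ 1084,\ 2897,\ 1352),$$

$$(\hat\kappa_1,\hat\kappa_2,\hat\lambda_0,\hat\lambda_1,\hat\lambda_2)=\tfrac1{2192}(1929,\ 804,\ 1487,\ 4833,\ 2448).$$

By (16), the value of $(Q_3-Q_0)/\rho^2$ at this point is

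$$\tfrac{13}4-2\hat X_1-\tfrac32\hat X_2=-\tfrac{698}{2192}\in(-1,0).$$

To check (18), use the identity

$$\|z_i-tp_i\|^2=(1-t/T_i)R_i^2+(t/T_i)R_{i+1}^2-t(T_i-t)\|p_i\|^2$$

with $t=-\delta_i/2$. Since $\|p_i\|\to1$ as $\rho\to0$, the quantity $(1-\|z_i+\delta_ip_i/2\|^2)/(2\rho^2)$ extends continuously to our point. Its value there is $D_1+(D_1-D_2)/3-1/2>0$ for $i=1$, and $2D_2-1/4>0$ for $i=2$.

The implicit function theorem gives a solution for all nearby parameters, and all the strict inequalities persist. □

At a rim vertex $k$ we now make a braking move if $Q_k>1$ and $\rho_{s(k)+7}\ge(1-\varepsilon)\rho_{s(k)}$. Otherwise we make a plain move. Let $\rho_0\le\varepsilon/4$. We show by induction that $|Q_k-1|\le\varepsilon$ at all rim vertices, so that the rule can always be applied.

The number $Q$ decreases only from values above $1$, so $Q_k\ge1-\rho_0^2$. A move that starts from $Q\le1$ ends at a value at most $1+2\rho_0^2$. While $Q>1$, it increases only in moves that begin at an iteration $s$ with $\rho_{s+7}<(1-\varepsilon)\rho_s$. For such $s$ we have $\varepsilon\rho_s^2\le\rho_s^2-\rho_{s+7}^2$. These increases therefore add up to at most $14\rho_0^2/\varepsilon$. Hence $Q_k\le1+16\rho_0^2/\varepsilon\le1+\varepsilon$.

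At a rim vertex, each term of (15) lies between $T/2$ and an absolute constant times $T$, where $T$ is its denominator. Together with Lemma 4 and the formula for a plain move, this shows that all $\kappa_k/\rho_{s(k)}$ and $\lambda_k/\rho_{s(k)}$ lie between positive constants depending only on $\chi$. The same is then true of all $\|u^s\|$. So the run is admissible, with $C_1$ depending only on $\chi$.

Apply Lemma 3 and, in the notation (14), put

$$f(x)=\max\Bigl\{\eta\|x\|,\ \sup_j\varphi_j(x)\Bigr\}.$$

This function is convex and has Lipschitz constant $2\Lambda$. Since $\varphi_j(0)\le0$, we have $f(0)=0$. Since $\Delta(i,j)\ge0$ and $\eta\|x^i\|\le f_i$, we have $f(x^i)=f_i\ge F/2$ and $g^i\in\partial f(x^i)$. The scaling (4) completes the proof. □

## 6. SINGLE-VALUED CHOICE OF SUBGRADIENTS

At a rim vertex the run of Theorem 3 has $x^{s+1}=x^s$ but $g^{s+1}\ne g^s$. Algorithm (1) permits this. One may, however, require the subgradient to be a function of the point. The failure persists under this requirement, although we then give up boundedness of the run and of the set of minimum points.

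**THEOREM 4** *For every sequence (3) there are a convex function $f:R^4\to R$ with $L_1\le1$ and $f^*=f(0)=0$, a map $g(x)\in\partial f(x)$, and a point $x^0$ with $\|x^0\|\le C$, such that algorithm (1) with $g^s=g(x^s)$ satisfies $f(x^s)\ge1/C$ for all $s$. Here $C$ depends only on $\chi$.*

**PROOF** We modify the construction of Theorem 3. In Lemma 2 the total change of $r$ in the four groups was strictly less than $8\rho_0$. So $\zeta$ can be chosen to give any sufficiently small value of $r_{S-1}$, with the other conclusions unchanged. Take

$$r_{S-1}=\bar r=\gamma(\psi,1),\qquad\psi\in R^2,\quad\|\psi\|<1/2,$$

with a small $\gamma>0$. For $s\ge S$ the sequence $(y^s,u^s,B_s)$ stays the same, but now

$$v_{s+1}=v_s-\rho_s\langle\bar r,u^s\rangle/\|u^s\| .$$

A step with direction $e$ lowers $v$ by $\gamma\rho_s$. A step from a vertex raises it by at most $\gamma\rho_s$. Each vertex step after the first follows a step with direction $e$ that is at least as long. Hence $v_i\le v_S+\gamma\rho_S$ for $i\ge S$.

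Among the estimates of $\Delta$ in Lemma 3, only (12) changes, and it decreases by at most $2\Lambda\gamma\rho_S$. For small $\gamma$ it remains positive. The bounds on $f_s$ are unchanged. So we obtain a run on $f=\max\{0,\sup_j\varphi_j\}$, with $f(0)=0$ and $f(x^s)\ge F/2$.

It remains to ensure that $g^i\ne g^j$ implies $x^i\ne x^j$. If $\min\{i,j\}<S$, this follows from

$$\langle g^i-g^j,x^i-x^j\rangle=\Delta(i,j)+\Delta(j,i)>0 .$$

If $S\le i<j$, then $v_i-v_j=\langle\bar r,U\rangle$, where $U=\sum_{s=i}^{j-1}\rho_su^s/\|u^s\|$.

We claim that $U\ne0$. This is clear if the sum has one term. A longer sum contains a step with direction $e$. Its only terms with a negative last coordinate come from side vertices, and that coordinate is $-\rho_s/2$. Each such term has a neighbour in the sum with direction $e$ and step greater than $\rho_s/2$. Different side vertices have different neighbours. So the last coordinate of $U$ is positive.

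Thus each equation $v_i=v_j$ excludes at most a line of vectors $\psi$. Choose $\psi$ outside these countably many lines. Then $g(x^s)=g^s$ is well defined, and at other points $g(x)$ may be any subgradient. The scaling (4) completes the proof. □

All our examples are exact trajectories for steps fixed in advance. We do not claim that they are stable under perturbation of the starting point. The lower bound of Theorem 2 concerns $L_2$ of order $N$ and does not determine the rate in $N$ for fixed $L_2$.
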